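# Bounded Nesting Depth for Finite-Variable Constraints with Approximate Quantifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate quantifier compares the volume of a solution set with a threshold that may be chosen anywhere in a given interval. The known convergence estimate loses a factor with every nested quantifier. We show that this loss can be avoided, and that the nesting depth itself can be bounded.

We work over probability spaces with Borel relations. Constraints have $k$ reusable variables, and all their quantifiers are approximate, with independently chosen thresholds and intervals of width at least $\gamma$. First, for atoms of fixed arity $r$, an input error of order $\gamma^r/k^{r-1}$ suffices to decide a sentence of any depth. Second, positive parameter-free recursion on $r$-tuples of distinct variables, nested $h$ deep, may be stopped after $O(k^{r-1}(h/\gamma)^r)$ rounds. Both orders are optimal in $k$ and $\gamma$ when $k\ge 2r$ and $\gamma\le2^{-r}$. Third, over a finite signature there is a finite list of constraints such that every constraint can be replaced by one of them, in all structures at once. Our proof does not bound the length of this list. Already for two variables it can be a tower of exponentials of height $\Omega(1/\gamma)$.

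## 1 Introduction

Classical quantifiers prevent the solving of constraints by approximation, because a set of arbitrarily small volume can change a truth value. To avoid this, Ratschan [13] introduced the approximate quantifier $\exists_{[\underline q,\overline q]}$. It asks whether a solution set has volume greater than $q$, where the solver may use any $q\in[\underline q,\overline q]$. He proved that one such quantifier turns an input error $(\overline q-\underline q)\varepsilon$ into an output error of at most $\varepsilon$.

For $d$ nested quantifiers of width $\gamma$, this estimate asks for an input error of order $\gamma^d$. However, deep constraints arise naturally: a property of $d$ steps of a dynamical system has depth proportional to $d$, although it needs only a few variables. For an unbounded number of steps the estimate gives nothing. So we ask: *does deep nesting really require more precision, and does it allow one to say anything new?*

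We study this over domains of volume one, with Borel relations. We consider the *free* constraints of [13], in which every quantifier chooses its own threshold, and we allow no classical quantifiers. We fix the number $k$ of variables and a lower bound $\gamma$ on the widths. Our contributions are the following.

- **Precision.** For atoms of fixed arity $r$, an input error of order $\gamma^r/k^{r-1}$ decides every sentence, whatever its size and depth. A similar bound holds with free variables (Theorem 1).
- **Recursion.** Least and greatest fixed points, in the syntax of Section 5, can be unrolled a number of times that is polynomial in $1/\gamma$ for fixed arity and does not depend on the structure. The result is correct for every variable assignment (Theorem 2).
- **Depth.** Over a finite signature, finitely many constraints suffice to replace all others. They use the same variables and almost the same width (Theorem 4). In particular their depth is bounded. Moreover, one random sample of constant size yields, with high probability, a truth value for all sentences simultaneously (Corollary 1).

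The first two bounds have the optimal order in $k$ and $\gamma$, for $k\ge2r$ and $\gamma\le2^{-r}$. The third result is an existence statement, for which we prove a lower bound of tower type (Theorem 5). Collapse theorems of this kind were known for almost all random structures [9, 10]. Ours hold in every structure, because the intervals absorb the exceptions.

In Section 2 we fix the language and specify what it means to replace a constraint. In Section 3 we develop the basic tool, a set of tuples inside which errors do not accumulate. We apply it to precision in Section 4 and to recursion in Section 5. In Section 6 we combine it with a regularity argument, and in Section 7 we derive the finite list. Section 8 discusses related work, and Section 9 concludes.

## 2 Replacing One Constraint by Another

A *structure* $A$ consists of a standard Borel probability space $(D,\mu)$ and a Borel set $R^A\subseteq D^j$ for each relation symbol $R$ of arity $j\ge0$. Examples of domains are finite sets, and bounded intervals with normalized length. We also write $\mu$ for the product measures. The space $D^0$ consists of the empty tuple and has volume one.

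We fix a set $V$ of $k\geq1$ variables, which may be quantified repeatedly. An *atom* is a truth constant or a relation symbol applied to distinct variables. An atomic constraint with terms, such as $x^2+xy\le1$, is regarded as a relation between its variables.

*Constraints* are built from atoms by $\wedge$, $\vee$, $\exists_{[\underline q,\overline q]}$ and $\forall_{[\underline q,\overline q]}$. For a threshold $q$, the constraint $\exists_q x\,\phi$ holds if the values of $x$ satisfying $\phi$ have volume greater than $q$. Dually, $\forall_qx\,\phi$ holds if the values violating $\phi$ have volume at most $q$. Omitting negation is no restriction: one moves it to the atoms and gives negated relations their own symbols.

Each quantifier picks a threshold from its annotation $[\underline q,\overline q]$. As in [13], a constraint is *true* for an assignment if it holds for some choice of thresholds, and *false* if it fails for some choice. It may be both. For $0<\gamma<1$, we call it *$\gamma$-wide* if all its annotations have width at least $\gamma$.

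One family of choices will be enough.

**Definition 1.** For $\lambda\in[0,1]$, let $\phi^\lambda_A$ be the solution set of $\phi$ in $A$ when each existential quantifier uses the threshold $\overline q-\lambda(\overline q-\underline q)$ and each universal quantifier uses $\underline q+\lambda(\overline q-\underline q)$.

We view $\phi_A^\lambda$ as a set of assignments, or as a set of tuples of values for the free variables, and we omit $A$ when it is clear. For a sentence, it is a truth value. The set is Borel by Fubini's theorem, and it grows with $\lambda$ and with the relations of $A$. By monotonicity in each threshold, $\phi$ is true exactly on $\phi^1$ and false exactly outside $\phi^0$.

**Definition 2.** A constraint $\psi$ *refines* $\phi$ if $\phi^0\subseteq\psi^0$ and $\psi^1\subseteq\phi^1$ in every structure.

In other words, every answer that is correct for $\psi$ is also correct for $\phi$. A solver that is given $\phi$ may therefore work on $\psi$ instead. This leads to the following problem.

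> **Given:** a $\gamma$-wide constraint $\phi$ of arbitrary depth.
>
> **Find:** a constraint that refines $\phi$ and whose depth is bounded independently of $\phi$.

For $\eta<1/2$, let $\psi\langle\eta\rangle$ result from $\psi$ by removing the fraction $\eta$ from both ends of each annotation. Then $\psi\langle\eta\rangle^0=\psi^\eta$ and $\psi\langle\eta\rangle^1=\psi^{1-\eta}$.

With exact thresholds the depth cannot be kept small by simply cutting a constraint off. On $[0,1]$, consider
$$\rho_0(x):\ x>\tfrac12,\qquad\quad \rho_{d+1}(x):\ x>\tfrac12\ \vee\ \exists_0y\,[\,y<2x\wedge\rho_d(y)\,].$$
These constraints need only two variables, and $\rho_d$ has the solution set $(2^{-d-1},1]$. So each level changes the solution set. But the changes soon become smaller than any fixed width, and an approximate quantifier may then ignore them. The next section shows how to ignore a small set at all levels at once.

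## 3 Safe Sets

The estimate $\gamma^d$ treats the error of each sub-constraint as a new, arbitrary set. We instead choose a single set of tuples, independently of the constraint, and show that no error occurs inside it.

**Definition 3.** Let $G$ be a Borel set of tuples over $D$ of length at most $k$. It is *$g$-safe* if it contains the empty tuple, is closed under deleting and permuting entries, and satisfies
$$\mu\{b\mid \bar ab\notin G\}\le g\qquad\text{for all }\bar a\in G\text{ of length less than }k.$$

**Lemma 1.** *Let $A$ and $B$ be structures on the same space, and let $G$ be an $\eta\gamma$-safe set with $R^A\cap G\subseteq R^B$ for all $R$. Then every $\gamma$-wide constraint $\phi$ satisfies*
$$\phi_A^\lambda\cap G\subseteq\phi_B^{\lambda+\eta}\qquad(0\le\lambda\le1-\eta).$$

**Proof.** We use induction on $\phi$. Atoms and connectives are immediate, since $G$ is closed under deletion and permutation.

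Let $\phi$ result from $\psi$ by quantifying $y$, and let $\bar a\in G$ list values for the free variables of $\phi$. Since $y$ is not among them, $\bar a$ has length less than $k$. Safety and the induction hypothesis give
$$\mu\{b\mid\bar ab\in\psi_B^{\lambda+\eta}\}\ \ge\ \mu\{b\mid\bar ab\in\psi_A^{\lambda}\}-\eta\gamma .$$
The volume that the quantifier demands is $q$ for $\exists_q$ and $1-q$ for $\forall_q$. Passing from $\lambda$ to $\lambda+\eta$ lowers it by at least $\eta\gamma$. ∎

So the induction loses $\eta$ only once. It remains to find safe sets that avoid a given small set. For $1\le r\le k$ and $0<g<1$, put
$$\Delta(k,r,g)=\frac{g^r}{r!\,r^r\,k^{r-1}} .$$

**Lemma 2.** *Let $E_j\subseteq D^j$ be Borel for $0\le j\le r$, and assume that $\delta=\sum_j\mu(E_j)$ is at most $\Delta=\Delta(k,r,g)$. Then there is a $g$-safe set $G$, disjoint from all $E_j$, with*
$$\mu(D^l\setminus G)\le l\,g\,\delta/\Delta\qquad(0\le l\le k).$$

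**Proof.** Since $\Delta<1$, the set $E_0$ is empty. Put $C=rk/g$ and $f_{r+1}=0$. For $j=r,\dots,1$ define a symmetric function on $D^j$ by
$$f_j(\bar a)=\sum_{\pi}\mathbf 1_{E_j}(\bar a\circ\pi)+C\int f_{j+1}(\bar ab)\,d\mu(b),$$
where $\pi$ runs over the permutations of the $j$ positions. Then
$$\int f_1=\sum_{j=1}^rC^{j-1}j!\,\mu(E_j)\le C^{r-1}r!\,\delta=\frac gr\cdot\frac\delta\Delta .\tag{1}$$

For $1\le j\le r$, let $w_j(a_1,\dots,a_i)$ be the sum of $f_j$ over all subtuples of length $j$ that contain the last position $i$. Call $(a_1,\dots,a_l)$ *clean* if $w_j(a_1,\dots,a_i)<1$ for all $i\le l$ and $j\le r$. Let $G$ consist of all permutations of clean tuples of length at most $k$.

Deleting an entry only removes summands, so it preserves cleanness. Every permutation of a member of $E_j$ has $f_j\ge1$, so $G$ is disjoint from $E_j$.

Now let $\bar a$ be clean, of length $l<k$. By (1), $\int w_1(\bar ab)\,d\mu(b)\le g/r$. For $j\ge2$, let $S$ run over the sets of $j-1$ positions of $\bar a$, and group these sets by their last position. This gives
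$$\int w_j(\bar ab)\,d\mu(b)\le\frac1C\sum_Sf_{j-1}(\bar a_S)=\frac1C\sum_{i\le l}w_{j-1}(a_1,\dots,a_i)\le\frac kC=\frac gr .$$
By Markov's inequality, $\bar ab$ is clean outside a set of $b$ of volume at most $g$. Hence $G$ is $g$-safe.

Finally, $\int f_j\le C^{1-j}\int f_1$ and $k\le C$. So for $i\le k$, the integral of $w_j$ over $D^i$ is $\binom{i-1}{j-1}\int f_j\le\int f_1$. Applying Markov's inequality to the $lr$ conditions for cleanness, and using (1), we obtain the bound on $\mu(D^l\setminus G)$. ∎

## 4 The Required Precision is Independent of Depth

Assume that a solver for atomic constraints supplies Borel sets $R^-\subseteq R^A\subseteq R^+$. They form two structures $A^-$ and $A^+$. The *input error* is $\delta=\sum_R\mu(R^+\setminus R^-)$, where each symbol is counted once, however often it occurs.

For a constraint $\phi$ with $l$ free variables, propagating lower and upper bounds as in [13] yields
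$$Y=\phi^1_{A^-},\qquad N=D^l\setminus\phi^0_{A^+}.$$
By monotonicity, $\phi$ is true in $A$ on $Y$ and false in $A$ on $N$.

**Theorem 1.** *Let $\phi$ be $\gamma$-wide, and let all symbols with $R^-\neq R^+$ have arity at most $r$, where $1\le r\le k$. If $\delta\le\Delta=\Delta(k,r,\gamma)$, then*
$$\mu\bigl(D^l\setminus(Y\cup N)\bigr)\le l\,\gamma\,\delta/\Delta .$$
*In particular, if $\phi$ is a sentence, then a truth value is determined.*

**Proof.** Apply Lemma 2 to the unions of the sets $R^+\setminus R^-$ of each arity. The resulting $\gamma$-safe set $G$ satisfies $R^+\cap G\subseteq R^-$ for all $R$. Lemma 1, with $\lambda=0$ and $\eta=1$, gives $\phi^0_{A^+}\cap G\subseteq\phi^1_{A^-}$. So $G\cap D^l\subseteq Y\cup N$. ∎

The following construction shows that the order of $\Delta$ is right. We will use it again for recursion.

**Lemma 3.** *For each $r\geq1$ there is a constant $c_r>0$ with the following property. Let $k\ge2r$, $\gamma\le2^{-r}$ and $D=[0,1)$. There are a $\gamma$-wide sentence $\chi$, with at most $k-r$ variables and one $r$-ary symbol $R$, and a partition of $D^r$ into $L\ge c_rk^{r-1}\gamma^{-r}$ Borel sets of equal volume, such that:*

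1. *if $R$ is empty, then $\chi$ fails for every choice of thresholds;*
2. *if $R$ is one of the parts, then $\chi$ holds for every choice of thresholds.*

**Proof.** Put $M=\lfloor 2^{-r}/\gamma\rfloor$ and $n=\lfloor(k-r-1)/(r-1)\rfloor$, with $n=1$ if $r=1$. Use variables $x_{j,i}$ for $1\le j<r$ and $1\le i\le n$, and one more variable $y$. With all annotations equal to $[0,\gamma]$, let $\chi$ be
$$\exists x_{1,1}\cdots\exists x_{r-1,n}\,\exists y\ \bigvee_{i_1,\dots,i_{r-1}\le n}R(x_{1,i_1},\dots,x_{r-1,i_{r-1}},y).$$
The first assertion is clear.

Cut $D$ into $M(2n)^{r-1}$ equal intervals. Use them to give each point a color in $\{1,\dots,M\}$ and labels $\ell_1,\dots,\ell_{r-1}\in\mathbb Z/2n\mathbb Z$, all independent and uniformly distributed. Classify a tuple $(x_1,\dots,x_{r-1},y)$ by its $r$ colors and by the differences $\ell_j(y)-\ell_j(x_j)$. This gives $L=M^r(2n)^{r-1}$ classes of equal volume, and $L$ has the stated order.

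Let $R$ be one class. Choose each $x_{j,i}$ with the color prescribed for position $j$, and with a label $\ell_j$ different from those of $x_{j,1},\dots,x_{j,i-1}$. At every step the admissible values have volume greater than $1/(2M)\geq\gamma$. After these choices, the disjunction holds whenever $y$ has the prescribed color and each $\ell_j(y)$ lies in a certain set of $n$ labels. These $y$ have volume $2^{1-r}/M\ge2\gamma$. So all quantifiers succeed, even with threshold $\gamma$. ∎

Take $R^-=\emptyset$, and let $R^+$ be one of the parts. The input error is $1/L\le c_r^{-1}\gamma^r/k^{r-1}$, and no method can determine a truth value of $\chi$ from this input. Thus, for fixed $r$, arbitrarily deep sentences need the same order of precision as prenex sentences of depth at most $k$.

## 5 Recursion can be Unrolled

The precision in Theorem 1 does not depend on depth, so we can hope to let the depth become infinite. We add the constructs
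$$[\operatorname{lfp}X\bar x.\,\psi](\bar y)\qquad\text{and}\qquad[\operatorname{gfp}X\bar x.\,\psi](\bar y).$$
Here $\bar x$ and $\bar y$ are tuples of distinct variables from $V$, and all free variables of $\psi$ are among $\bar x$. The *recursion symbol* $X$, and any recursion symbols bound further out, occur in $\psi$ like relation symbols. So they are unnegated and are applied to distinct variables, not to terms.

The constructs denote the least and the greatest fixed point of the operator that $\psi$ defines. Each quantifier keeps its threshold throughout the iteration. The *height* of a constraint is the nesting depth of these constructs.

The iteration may be transfinite, and we do not assume that it produces measurable sets. Following the measure guesses of [13], each quantifier may use any set function that lies between the inner and the outer measure. We require this function to be monotone, so that the fixed points exist by the Knaster–Tarski theorem. Our result holds for every such guess. The sets $\phi^\lambda$ are defined as before.

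The *unrolling* $\phi[t]$ replaces, from the inside out, each least fixed point by $t$ iterations starting from false, and each greatest fixed point by $t$ iterations starting from true. To substitute a constraint with free variables $\bar x$ for $X(\bar y)$, we apply a permutation of $V$ that takes $\bar x$ to $\bar y$. So $\phi[t]$ is an ordinary constraint with the same $k$ variables and the same annotations.

**Theorem 2.** *Let $\phi$ be a $\gamma$-wide constraint of height at most $h$, where $h\geq1$. Let its recursion symbols have arity at most $r$, where $1\le r\le k$. If*
$$t\ \ge\ \frac{(r+1)^r}{\Delta\bigl(k,r,\gamma/(3h)\bigr)},$$
*then $\phi[t]\langle1/3\rangle$ refines $\phi$.*

The idea is to find a round in which few tuples are added, and to treat these tuples as an input error. On its own, this would leave an exceptional set of assignments. We avoid that by choosing the round separately for each tuple.

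**Proof.** Put $\eta=1/(3h)$. We show by induction on $\phi$ that, if $\phi$ has height at most $m\le h$, then
$$\phi^\lambda\subseteq\phi[t]^{\lambda+m\eta}\qquad(0\le\lambda\le1-m\eta)\tag{2}$$
in every structure. Unbound recursion symbols count as relation symbols with Borel interpretations. Atoms, connectives and quantifiers follow from monotonicity, since the sets on the right are Borel and every guess agrees with $\mu$ on Borel sets.

Consider a fixed point with body $\psi$ and with $X$ of arity $j$. Let $F$, $F'$ and $F''$ be the operators on subsets of $D^j$ defined by
$$\psi^\lambda,\qquad\psi[t]^{\lambda+(m-1)\eta},\qquad\psi[t]^{\lambda+m\eta},$$
respectively. By the induction hypothesis, $F(P)\subseteq F'(P)\subseteq F''(P)$ for every Borel set $P$.

*Greatest fixed points.* If the greatest fixed point of $F$ is contained in a Borel set $P$, then it is contained in $F(P)\subseteq F''(P)$. Starting with $P=D^j$ and repeating this $t$ times proves (2).

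*Least fixed points.* Let $X_0=\emptyset$ and $X_{i+1}=F''(X_i)$. These Borel sets increase. Fix a tuple $\bar c$ in the least fixed point of $F$. We have to show $\bar c\in X_t$.

A *pattern* fills some of the $j$ positions with entries of $\bar c$ and leaves the others open. There are at most $(r+1)^r$ patterns. Each pattern assigns to a subset of $D^j$ its section in the open positions. For a fixed pattern, the sections of the sets $X_{i+1}\setminus X_i$ are pairwise disjoint. Hence, for some $i<t$, the volumes of all sections of $X_{i+1}\setminus X_i$ add up to at most
$$(r+1)^r/t\le\Delta(k,r,\eta\gamma).$$
By Lemma 2 there is an $\eta\gamma$-safe set $G$ that avoids these sections.

Let $G'$ consist of the tuples of length at most $k$ that lie in $G$ after all entries occurring in $\bar c$ have been deleted. Then $G'$ is again $\eta\gamma$-safe, it contains $\bar c$, and it is disjoint from $X_{i+1}\setminus X_i$.

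Put $P=X_i\cup(D^j\setminus G')$, so that $P\cap G'\subseteq X_i$. Apply Lemma 1 to $\psi[t]$, interpreting $X$ as $P$ in the first structure and as $X_i$ in the second. We get
$$F(P)\cap G'\ \subseteq\ F'(P)\cap G'\ \subseteq\ F''(X_i)\cap G'\ =\ X_{i+1}\cap G'\ \subseteq\ X_i .$$
Therefore $F(P)\subseteq P$, and so $P$ contains the least fixed point of $F$. Thus $\bar c\in P\cap G'\subseteq X_i\subseteq X_t$. This proves (2).

Taking $\lambda=0$ and $m=h$ gives $\phi^0\subseteq\phi[t]^{1/3}$. Now apply this inclusion to the negation of $\phi$. Negation complements the relations, exchanges the connectives, the quantifiers and the two kinds of fixed points, and replaces $\lambda$ by $1-\lambda$. It also commutes with unrolling. The result is $\phi[t]^{2/3}\subseteq\phi^1$. ∎

For fixed $r$, the number of rounds is $O(k^{r-1}(h/\gamma)^r)$. The constraint $\phi[t]\langle1/3\rangle$ is $\gamma/3$-wide, so Theorem 1 applies to it. Hence recursive constraints can be solved up to any error bound, and the precision needed for the atoms depends neither on $t$ nor on $h$.

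The order in $k$ and $\gamma$ is optimal, already for $h=1$. Let $k\geq2r$ and $\gamma\le2^{-r}$, and take $\chi$ and the parts $E_1,\dots,E_L$ from Lemma 3. Interpret new symbols by $I=E_1$ and $S=\bigcup_{i<L}E_i\times E_{i+1}$. Let $\bar u$ be $r$ variables not used in $\chi$, and let $\chi'$ result from $\chi$ by replacing each $R(\bar v)$ with $X(\bar v)\wedge S(\bar v,\bar u)$. Consider
$$[\operatorname{lfp}X\bar u.\ I(\bar u)\vee\chi'](\bar u).$$
By Lemma 3, for every choice of thresholds and every $i\le L$, the $i$-th iterate is $E_1\cup\dots\cup E_i$. So with fewer than $L\ge c_rk^{r-1}\gamma^{-r}$ rounds, the unrolling gives the wrong answer on all of $E_L$.

## 6 A Sample Determines All Sentences

A recursion repeats one operator, which is why we could find a round in which little happens. A general deep constraint may do something different at every level. To handle it, we show that all such constraints together can distinguish only finitely many kinds of structures. From now on the signature is finite.

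The *diagram* of an indexed family of points $(u_i)$ is the list of the truth values of all $R(u_{i_1},\dots,u_{i_j})$ with distinct indices. The *$s$-law* of a structure is the distribution of the diagram of $s$ independent random points. We compare distributions on finite sets in the $\ell^1$-norm $\|\cdot\|$, and write $\mathbf 1_w$ for the distribution concentrated at $w$.

We first need a regularity lemma. Let $Z$ be a random diagram on a countably infinite index set. Assume that it is *exchangeable*, that is, its distribution is invariant under permutations of finitely many indices. Reserve indices $p_1,p_2,\dots$ as *parameters*, leaving infinitely many others. For a finite set $S$ of other indices, let $Z(S,n)$ be the diagram on $S\cup\{p_1,\dots,p_n\}$.

**Definition 4.** Let $n_0\ge n_1\ge\dots\ge n_k=0$ be integers, and let $T$ be a tuple of at most $k$ distinct non-parameter indices. The *type* of $T$ is
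$$\tau(T)=\bigl(Z(S,n_{|S|})\bigr)_{S\subseteq T},$$
where the indices in $T$ are renamed by their positions.

There are finitely many types. The type of a tuple determines its diagram, and also the types of its subtuples and permutations. The next lemma says that it almost determines the distribution of the types of its extensions.

**Lemma 4.** *For every exchangeable $Z$ and every $\zeta>0$ there are integers $n_0\geq\dots\geq n_k=0$ and $m\geq1$, and a map $K$ from types to distributions on types, with the following property. If $T$ has length less than $k$ and $y_1,\dots,y_m$ are further distinct non-parameter indices, then*
$$\mathbb E\,\Bigl\|\frac1m\sum_{i=1}^m\mathbf 1_{\tau(Ty_i)}-K(\tau(T))\Bigr\|<\zeta.\tag{3}$$

**Proof.** We use the entropy $H$ and the mutual information $I$, with natural logarithms; see [3]. Fix $\epsilon>0$ with $\sqrt{2^{k+1}\epsilon}<\zeta/2$. For a set $S$ of $j\geq1$ non-parameter indices, put
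$$H_j(n',n)=H\bigl(Z(S,n')\ \big|\ (Z(S',n))_{S'\subsetneq S}\bigr).$$
This is nonnegative and nonincreasing in $n$. Start with $n_k=0$. For $j=k,\dots,1$, choose $n_{j-1}\ge n_j$ so large that
$$H_j(n_j,n_{j-1})-H_j(n_j,n)\le\epsilon\qquad\text{for all }n\ge n_{j-1}.\tag{4}$$

Write $W_i=\tau(Ty_i)$. We claim that, for every $m$ and every $i\le m$,
$$I\bigl(W_i\,;\,W_1,\dots,W_{i-1}\ \big|\ \tau(T)\bigr)\le2^k\epsilon.\tag{5}$$
Beyond $\tau(T)$, the variable $W_i$ consists of the $Z(S,n_{|S|})$ with $y_i\in S\subseteq T\cup\{y_i\}$. List them as $U_1,U_2,\dots$ in order of nondecreasing $|S|$. By the chain rule, the left side of (5) is a sum of at most $2^k$ terms
$$H\bigl(U_a\mid\tau(T),U_{<a}\bigr)-H\bigl(U_a\mid\tau(T),U_{<a},W_{<i}\bigr).$$

Let $U_a=Z(S,n_j)$ with $|S|=j$. The first condition includes $Z(S',n_{|S'|})$ for every $S'\subsetneq S$, and $n_{|S'|}\ge n_{j-1}$. So the first entropy is at most $H_j(n_j,n_{j-1})$.

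The second condition consists of variables $Z(S',n_{|S'|})$ with $S'\not\supseteq S$. Let $Q$ consist of $p_1,\dots,p_{n_0}$ and of the indices in $T\cup\{y_1,\dots,y_m\}$ outside $S$. Each of these variables is determined by the diagram on $(S'\cap S)\cup Q$, and $S'\cap S$ is a proper subset of $S$. By exchangeability we may rename $Q$ as $\{p_1,\dots,p_{|Q|}\}$, keeping $S$ and $p_1,\dots,p_{n_0}$ fixed. So the second entropy is at least $H_j(n_j,|Q|)$. By (4) each term is at most $\epsilon$, which proves (5).

Let $K(\tau(T))$ be the conditional distribution of $W_i$ given $\tau(T)$, defined arbitrarily on types of probability zero. By exchangeability it does not depend on $i$. Let $K_i$ be the conditional distribution of $W_i$ given $\tau(T)$ and $W_{<i}$. Pinsker's inequality bounds the $\ell^1$-distance of two distributions by the square root of twice their relative entropy. Together with Jensen's inequality and (5), it gives
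$$\mathbb E\,\|K_i-K(\tau(T))\|\le\sqrt{2^{k+1}\epsilon}<\zeta/2 .$$

The vectors $\mathbf 1_{W_i}-K_i$ are martingale differences, each with expected squared Euclidean norm at most one. If $\nu$ is the number of types, their average therefore has expected $\ell^1$-norm at most $\sqrt{\nu/m}$. This is less than $\zeta/2$ for large $m$, and (3) follows. ∎

Lemma 4 controls only most tuples, whereas a deep constraint can steer its variables towards rare ones. Safe sets close this gap.

**Theorem 3.** *For every finite signature, every $k$, and all $\gamma,\eta\in(0,1)$, there are $s$ and $\alpha>0$ with the following property. Let the $s$-laws of $A$ and $B$ have distance at most $\alpha$. Then, for every $\gamma$-wide sentence $\phi$ in $k$ variables and every $\lambda\in[0,1-\eta]$, if $\phi^\lambda$ holds in $A$, then $\phi^{\lambda+\eta}$ holds in $B$.*

**Proof.** Assume the contrary. Then for each $s$ there is a pair $A_s,B_s$ whose $s$-laws have distance at most $1/s$ and for which the conclusion fails. Pass to a subsequence along which, for every $s'$, the $s'$-laws of $A_s$ converge. Those of $B_s$ have the same limits. The limits are consistent and invariant under permutations, so by Kolmogorov's extension theorem they define an exchangeable random diagram $Z$.

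Put $g=\eta\gamma/3$, $\Delta=\Delta(k,k,g)$ and $\zeta=g\Delta/(4k)$, and apply Lemma 4. The inequalities (3) are strict and involve only finitely many indices. So for some large $s$ they also hold, with the same $K$, for random points of $A=A_s$ and of $B=B_s$. We may also assume that the $n_0$-laws of $A$ and $B$ have distance less than $1$. We show that the conclusion holds for this pair, which is a contradiction.

*Choosing parameters.* Given values $\bar p\in D^{n_0}$ for the parameters in $A$, each tuple $\bar a$ of length at most $k$ has a type $\tau(\bar a)$. If $\bar a$ has length less than $k$, let $\Lambda_A(\bar a)$ be the distribution of $\tau(\bar aa)$ for random $a$. This is the conditional expectation, given $\bar p$ and $\bar a$, of the average in (3). By Jensen's inequality,
$$\mathbb E_{\bar p,\bar a}\,\|\Lambda_A(\bar a)-K(\tau(\bar a))\|<\zeta .$$

Call $\bar a$ *irregular* if this norm exceeds $g$. The sum of the volumes of the irregular tuples of lengths $0,\dots,k-1$ has expectation at most $k\zeta/g=\Delta/4$. So with probability at least $3/4$ over $\bar p$, this sum is at most $\Delta$. Call such $\bar p$ *good*. The same holds in $B$.

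The diagrams of good parameters in $A$ have probability at least $3/4$ under the $n_0$-law of $A$, and hence more than $1/4$ under that of $B$. So we can fix good parameters in $A$ and in $B$ that have the same diagram. Then the empty tuples of $A$ and $B$ have the same type. By Lemma 2, there are $g$-safe sets $G_A$ and $G_B$ that contain no irregular tuples.

*Transferring constraints.* We show by induction on the $\gamma$-wide constraint $\phi$ that, whenever $\bar a\in G_A$ and $\bar b\in G_B$ have the same type,
$$\bar a\in\phi^\lambda_A\ \Longrightarrow\ \bar b\in\phi_B^{\lambda+\eta}.$$
Atoms and connectives are immediate, since the type determines the diagram and the types of subtuples.

Let $\phi$ result from $\psi$ by one quantifier. After deleting entries, we may assume that $\bar a$ and $\bar b$ list values for just the free variables of $\phi$, so they have length less than $k$. Neither is irregular, and therefore $\|\Lambda_A(\bar a)-\Lambda_B(\bar b)\|\le2g$. So these two distributions differ by at most $g$ on every set of types.

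Let $U$ be the set of types of the tuples $\bar aa$ in $G_A\cap\psi_A^\lambda$. By the induction hypothesis, every $\bar bb\in G_B$ whose type is in $U$ lies in $\psi_B^{\lambda+\eta}$. Using the safety of both sets, we obtain
$$\mu\{a\mid\bar aa\in\psi_A^\lambda\}\le\Lambda_A(\bar a)(U)+g\le\Lambda_B(\bar b)(U)+2g\le\mu\{b\mid\bar bb\in\psi_B^{\lambda+\eta}\}+3g .$$
Since $3g=\eta\gamma$, the quantifier step ends as in Lemma 1. For sentences, apply the claim to the empty tuples. ∎

**Corollary 1.** *There is a sample size, depending only on the finite signature, $k$ and $\gamma$, and a rule that assigns answers to sentences from the diagram of a random sample of this size, such that the following holds. In every structure, with probability at least $0.99$, the answers are correct for all $\gamma$-wide sentences in $k$ variables simultaneously.*

**Proof.** Take $s$ and $\alpha$ for $\eta=1/2$. The $s$-laws form a bounded set in a finite-dimensional space. So there are finitely many reference structures such that every $s$-law is within $\alpha/3$ of one of theirs.

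With a constant number of independent samples of $s$ points, estimate the $s$-law of the given structure $A$ to within $\alpha/3$, with probability at least $0.99$. The reference structure $B$ nearest to the estimate is then within $\alpha$ of $A$. Answer by the value of $\phi^{1/2}$ in $B$. By Theorem 3, if it holds, then $\phi^1$ holds in $A$, and if it fails, then $\phi^0$ fails in $A$. ∎

## 7 Finitely Many Constraints Suffice

We can now show that the problem of Section 2 always has a solution.

**Theorem 4.** *For every finite signature, every $k$, and all $\gamma,\beta\in(0,1)$, there is a finite list of $(1-\beta)\gamma$-wide constraints in $k$ variables such that every $\gamma$-wide constraint in these variables is refined by a member of the list.*

**Proof.** We first turn free variables into a part of the structure. For each atom $R(\bar x)$ and each subset $W$ of its variables, introduce a new symbol. There are finitely many of these. Given a structure $A$ and an assignment $\theta$, let $A_\theta$ interpret this symbol by the section of $R^A$ in which the variables in $W$ have their values under $\theta$.

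In a constraint $\phi$, replace each occurrence of an atom by the new symbol whose $W$ consists of the variables that are free at this occurrence. The result is a sentence $\hat\phi$ such that $\theta\in\phi_A^\lambda$ if and only if $\hat\phi^\lambda$ holds in $A_\theta$.

Put $\eta=\beta/4$, and take $s$ and $\alpha$ from Theorem 3 for the new signature. Choose finitely many structures $B_1,\dots,B_m$ such that every $s$-law is within $\alpha$ of one of theirs. The *profile* of $\phi$ consists of its set of free variables and the truth values of $\hat\phi^\eta$ and $\hat\phi^{1-\eta}$ in $B_1,\dots,B_m$. There are finitely many profiles. For each profile of a $\gamma$-wide constraint, choose one $\gamma$-wide constraint $\psi$ that has it, and put $\psi\langle2\eta\rangle$ on the list. This constraint is $(1-\beta)\gamma$-wide.

Let $\phi$ be $\gamma$-wide, with the same profile as $\psi$. Given $A$ and $\theta$, choose $B_i$ within $\alpha$ of $A_\theta$. By Theorem 3 and the equality of the profiles,
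$$\theta\in\phi^0_A\ \Rightarrow\ \hat\phi^{\eta}\text{ holds in }B_i\ \Rightarrow\ \hat\psi^{\eta}\text{ holds in }B_i\ \Rightarrow\ \theta\in\psi_A^{2\eta},$$
$$\theta\in\psi^{1-2\eta}_A\ \Rightarrow\ \hat\psi^{1-\eta}\text{ holds in }B_i\ \Rightarrow\ \hat\phi^{1-\eta}\text{ holds in }B_i\ \Rightarrow\ \theta\in\phi_A^{1}.$$
So $\psi\langle2\eta\rangle$ refines $\phi$. ∎

Refinement is transitive. So by Theorem 2, the list for width $\gamma/3$ also covers all $\gamma$-wide recursive constraints, of every height.

Finite volume is essential. For the counting measure on $\mathbb N$, the quantifier $\exists_{[0,1/2]}$ is the classical one. With two variables and the successor relation one can then define each number, so no finite list suffices.

Even with finite volume, the list has to be very long. Put $m_0=512$ and $m_{i+1}=\lfloor e^{m_i/64}\rfloor$. This sequence grows like a tower of exponentials whose height is linear in $i$.

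**Theorem 5.** *There is a finite signature with the following property. Let $h\geq1$ and $\gamma=1/(16(h+1))$. Every list that contains a refinement of each $\gamma$-wide constraint in two variables has at least $m_h$ members.*

**Proof.** We build a finite structure from disjoint layers $D_0,\dots,D_h$ with $|D_i|=m_i$. Each layer has volume $16\gamma$, distributed uniformly. Each of the $512$ points of $D_0$ is named by a unary symbol.

The points of $D_{i+1}$ are subsets of $D_i$, chosen so that $|w\setminus w'|\ge m_i/8$ whenever $w\neq w'$. Such a family exists. Indeed, for two uniformly random subsets, the condition fails with probability at most $e^{-m_i/32}$ by Hoeffding's inequality, and there are fewer than $e^{m_i/32}$ ordered pairs. Writing $\mu(w)$ for the volume of $w$ as a subset of $D_i$, we have $\mu(w)\geq\mu(w\setminus w')\ge2\gamma$. Let $E(x,y)$ mean that $x\in D_{i+1}$, $y\in D_i$ and $y\in x$, for some $i$.

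For each point $w$ we define a constraint $\phi_w(x)$ whose solution set is $\{w\}$ for every choice of thresholds. On $D_0$ we use the unary symbols. For $w\in D_{i+1}$, let $\phi_w(x)$ be
$$\exists_{[\mu(w)-2\gamma,\ \mu(w)-\gamma]}\,y\ \Bigl[E(x,y)\wedge\bigvee_{v\in w}\phi_v(y)\Bigr],$$
where $\phi_v(y)$ results from $\phi_v(x)$ by exchanging the two variables. By induction, the volume in question is $\mu(w)$ for $x=w$, and at most $\mu(w)-2\gamma$ for every other $x$. So $\phi_w$ has the required solution set.

A refinement of $\phi_w$ must have this same solution set. Hence no constraint refines two of the $\phi_w$. ∎

## 8 Related Work

Approximate quantifiers, their semantics, and the convergence of a single projection are due to Ratschan [13]. Dreier and Rossmanith [4] use a similar relaxation of thresholds to evaluate counting queries on sparse graphs. Fränzle [5] showed that noise can make finitely many steps suffice in the verification of hybrid systems. Theorem 2 has a similar flavor, but it needs no metric or continuity, and it covers alternating fixed points.

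The closest results on the collapse of depth concern random structures. Blass, Gurevich and Kozen [1] proved a zero-one law for fixed-point logic, and Kolaitis and Vardi [10] proved one for infinitary logic with finitely many variables. Keisler and Lotfallah [9] eliminated probability quantifiers almost everywhere, for formulas that avoid critical thresholds. All these results discard a set of structures of vanishing probability. We discard no structure and no assignment, and use the freedom in the annotations instead.

Safe sets are a measure-theoretic form of the back-and-forth systems behind the pebble games in [10]. That a tolerance per step need not accumulate is also familiar from the approximate simulations of Desharnais, Laviolette and Tracol [15]. The quantitative content of our results comes from Lemma 2.

In logic with probability quantifiers, the value of each individual formula is determined by the laws of finite samples. This goes back to Hoover [7]; see also Hrushovski [8]. Theorem 3 gives one modulus of continuity for all formulas with $k$ variables and width $\gamma$. Böker [2] characterizes exact Weisfeiler–Leman equivalence of graph limits, which corresponds to comparing structures without any tolerance.

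Lemma 4 is a form of the hypergraph regularity lemma, and its ideas are not ours. Regularizing by random parameters, with a different number for each level, is due to Ishigami [11]. The use of entropy follows Tao [14]. The layered construction in Theorem 5 is in the tradition of the tower lower bounds of Gowers [12] and of Garbe and Hladký [6].

## 9 Conclusion

For free constraints with approximate quantifiers over a probability space, the precision needed for the atoms is bounded in terms of the width, the arity and the number of variables, whatever the nesting depth. Recursion can be unrolled, and over a finite signature all constraints reduce to a finite list.

The bounds for precision and recursion are explicit. The bounds in Theorems 3 and 4 are not, because we obtained them by compactness. Theorem 5 shows that the list can have tower length, but the constraints in its proof have depth only $O(1/\gamma)$. We leave open whether, for a fixed signature and a fixed number of variables, depth polynomial in $1/\gamma$ always suffices.

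## References

[1] A. Blass, Y. Gurevich, D. Kozen. A zero-one law for logic with a fixed-point operator. *Information and Control* 67, 1985.

[2] J. Böker. Weisfeiler-Leman indistinguishability of graphons. arXiv:2112.09001.

[3] T. M. Cover, J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[4] J. Dreier, P. Rossmanith. Approximate evaluation of first-order counting queries. arXiv:2010.14814.

[5] M. Fränzle. Analysis of hybrid systems: an ounce of realism can save an infinity of states. In *Computer Science Logic*, 1999.

[6] F. Garbe, J. Hladký. A tower lower bound for the degree relaxation of the Regularity Lemma. arXiv:2410.05023.

[7] D. N. Hoover. A normal form theorem for $L_{\omega_1p}$, with applications. *Journal of Symbolic Logic* 47, 1982.

[8] E. Hrushovski. Approximate equivalence relations. arXiv:2406.19513.

[9] H. J. Keisler, W. B. Lotfallah. Almost everywhere elimination of probability quantifiers. *Journal of Symbolic Logic* 74(4):1121–1142, 2009.

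[10] P. G. Kolaitis, M. Y. Vardi. Infinitary logics and 0–1 laws. *Information and Computation* 98, 1992.

[11] Y. Ishigami. A simple regularization of hypergraphs. arXiv:math/0612838.

[12] W. T. Gowers. Lower bounds of tower type for Szemerédi's uniformity lemma. *Geometric and Functional Analysis* 7, 1997.

[13] S. Ratschan. Convergent approximate solving of first-order constraints by approximate quantifiers. arXiv:cs/0108013.

[14] T. Tao. Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics* 1, 2006.

[15] J. Desharnais, F. Laviolette, M. Tracol. Approximate analysis of probabilistic processes: logic, simulation and games. In *Quantitative Evaluation of Systems*, 2008.
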